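# Is a Delay Functional Needed? A Direct Proof of Robust Stability Conditions for Uncertain Linear Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix inequalities can certify that a linear system with norm-bounded uncertainty remains stable under aperiodically sampled state feedback. Römer, Brunke, Zhou and Schoellig use two such inequalities to select the control frequency for a learned, linearized model. Their proof reduces the inequalities to a nominal criterion, which in turn rests on a descriptor transformation and a Lyapunov–Krasovskii functional. We give a direct and self-contained proof of their theorem. We evaluate each inequality at one explicit vector, subtract, and integrate over a sampling interval using the Cauchy–Schwarz inequality. Under the original matrix inequalities and the original bound on the sampling intervals, this yields exponential stability of the linear closed loop, even if the uncertainty varies in time.

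## I. Introduction

A digital controller holds its input constant between measurements. If the plant model has been learned from data, a stability certificate must account for both this hold and the model error. Römer et al. [1] provide such a certificate for a linearized Gaussian process (GP) model. Their main result, [1, Theorem 1], states that two matrix inequalities imply robust asymptotic stability for all sampling sequences whose intervals do not exceed a given bound $T_s$. Their computation of the minimum control frequency is based on this theorem.

The proof in [1] removes the uncertainty with Schur complements and a bound from [2], and then invokes a nominal criterion of Fridman, Seuret and Richard [3]. The dynamical part of the argument lies inside that criterion, which is obtained by treating the hold as a time-varying delay.

Several other treatments of aperiodic sampling are known; see the survey [4]. The closest to ours is that of Mirkin [5], who interprets time-delay conditions as scaled small-gain conditions and computes the exact gain from the state derivative to the sampling error. Functionals adapted to the sampling intervals are developed in [6]–[8]. It is also known that the slack matrices in many delay criteria are redundant [9], [10]. These works lead to matrix inequalities that differ from those in [1], so applying them to [1, Theorem 1] requires a conversion between the conditions.

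We work with the inequalities of [1] exactly as they are stated. Our main contributions are:

- We exhibit two vectors at which the inequalities combine into one scalar differential inequality, with all five slack matrices cancelling.
- From this, we prove [1, Theorem 1] without any auxiliary stability theorem or matrix lemma. The proof gives an explicit exponential decay rate and allows measurable time-varying uncertainty of norm at most one.

As a by-product, Mirkin's improvement carries over: for the same linear model, any gain certified for $T_s$ also tolerates sampling intervals up to $\pi T_s/2$.

**Notation:** We write $|v|$ for the Euclidean norm and $\|v\|_S^2=v^\top Sv$ for $S\succeq0$. A tuple of vectors stands for the column obtained by stacking them. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and blocks marked $*$ are determined by symmetry.

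## II. Problem Statement

We study the closed-loop system

$$
\dot x(t)=Ax(t)+BKx(t_k),\qquad t\in[t_k,t_{k+1}), \tag{1}
$$

with state $x(t)\in\mathbb R^n$, gain $K\in\mathbb R^{m\times n}$, and

$$
A=\hat A+H\Delta E,\qquad B=\hat B+H\Delta F. \tag{2}
$$

The matrices $\hat A\in\mathbb R^{n\times n}$, $\hat B\in\mathbb R^{n\times m}$, $H\in\mathbb R^{n\times p}$, $E\in\mathbb R^{p\times n}$ and $F\in\mathbb R^{p\times m}$ are given. This is system (23) of [1], where $x(t_k)$ is written as a delayed state. How the matrices are obtained from data plays no role in the theorem.

**Assumption 1.** The uncertainty $\Delta:\mathbb R_{\ge0}\to\mathbb R^{p\times p}$ is measurable, and $\Delta(t)^\top\Delta(t)\preceq I$ for all $t$.

This includes the constant diagonal matrices with entries in $[-1,1]$ considered in [1].

**Assumption 2.** The sampling instants satisfy $0=t_0<t_1<\cdots$, $t_k\to\infty$, and $t_{k+1}-t_k\le T_s$ for all $k$.

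The condition $t_k\to\infty$ is implicit in [1] and ensures that (1) is defined for all $t\ge0$. On each sampling interval, (1) is a linear differential equation with bounded coefficients. Hence, each $x(0)$ determines a unique continuous solution, which is Lipschitz on bounded intervals. Statements involving derivatives are understood almost everywhere.

Our goal is to show that the conditions below make the origin of (1) asymptotically stable for every uncertainty and every sampling sequence satisfying these assumptions.

## III. Background

### A. The Stability Conditions

The decision variables in [1] are the $n\times n$ matrices $Q_1,Q_2,Q_3,Z_1,Z_2,Z_3,R$, of which $Q_1,Z_1,Z_3,R$ are symmetric, a matrix $Y\in\mathbb R^{m\times n}$, and scalars $\epsilon_1,\epsilon_2$. Written out, the inequalities (24) and (25) of [1] are

$$
M_1:=\begin{bmatrix}
Q_2+Q_2^\top+T_sZ_1 & \Xi & T_sQ_2^\top & 0 & \epsilon_1(EQ_1+FY)^\top\\
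* & -Q_3-Q_3^\top+T_sZ_3 & T_sQ_3^\top & H & 0\\
* & * & -T_sR & 0 & 0\\
* & * & * & -\epsilon_1I & 0\\
* & * & * & * & -\epsilon_1I
\end{bmatrix}\prec0, \tag{3}
$$

where $\Xi=Q_3-Q_2^\top+T_sZ_2+(\hat AQ_1+\hat BY)^\top$, and

$$
M_2:=\begin{bmatrix}
2Q_1-R & 0 & Y^\top\hat B^\top & 0 & \epsilon_2Y^\top F^\top\\
* & Z_1 & Z_2 & 0 & 0\\
* & * & Z_3 & H & 0\\
* & * & * & \epsilon_2I & 0\\
* & * & * & * & \epsilon_2I
\end{bmatrix}\succeq0. \tag{4}
$$

### B. The Existing Proof

In [1], Schur complements and the bound from [2] are applied to each of (3) and (4). The block $2Q_1-R$ is then replaced by its upper bound $Q_1R^{-1}Q_1$. For every fixed $\Delta$, this gives the hypotheses of [3, Lemma 2.3].

That lemma has a proof of its own. The system is put in descriptor form, a double-integral functional is differentiated, and a cross term is bounded as in [11]. A stability theorem for delay equations is then applied, and the resulting analysis conditions are transformed into design conditions. None of these results is used below.

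## IV. Methodology

We first prove the theorem and explain the choice of vectors. We then record a consequence for longer sampling intervals.

### A. Robust Stability by Direct Substitution

**Theorem 1** (cf. [1, Theorem 1])**.** *Suppose that (3) and (4) hold with $Q_1\succ0$, $R\succ0$ and $\epsilon_1,\epsilon_2>0$. Set $K=YQ_1^{-1}$ and*

$$
\alpha=\min\left\{\frac{\lambda_{\min}(-M_1)}{\lambda_{\max}(Q_1)},\ \frac{\ln2}{T_s}\right\}>0 .
$$

*Under Assumptions 1 and 2, every solution of (1) satisfies*

$$
x(t)^\top Q_1^{-1}x(t)\le e^{-\alpha t}\,x(0)^\top Q_1^{-1}x(0),\qquad t\ge0. \tag{5}
$$

*In particular, (1) is robustly asymptotically stable for all samplings satisfying Assumption 2.*

*Proof.* Let $\xi=Q_1^{-1}x$ and $V=\xi^\top Q_1\xi=x^\top Q_1^{-1}x$. Let $S=2Q_1-R$, which is positive semidefinite as a diagonal block of (4). On $[t_k,t_{k+1})$, put $d=(\xi-\xi(t_k))/T_s$, so that (1) reads

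$$
Q_1\dot\xi=(AQ_1+BY)\xi-T_sBYd. \tag{6}
$$

*Step 1: Substitute.* With $\eta=\xi+T_s\dot\xi$, $a=(EQ_1+FY)\xi$ and $b=FYd$, take

$$
v_1=(\xi,\ \eta,\ \dot\xi,\ \Delta a,\ a),\qquad v_2=(d,\ \xi,\ \eta,\ \Delta b,\ -b).
$$

Write $z=\xi^\top Z_1\xi+2\xi^\top Z_2\eta+\eta^\top Z_3\eta$. Multiplying out and using (2) gives

$$
\begin{aligned}
v_1^\top M_1v_1&=2(\xi-\eta+T_s\dot\xi)^\top(Q_2\xi+Q_3\eta)+T_sz-T_s\dot\xi^\top R\dot\xi\\
&\qquad+2\eta^\top(AQ_1+BY)\xi+\epsilon_1\big(|a|^2-|\Delta a|^2\big),\\[2pt]
v_2^\top M_2v_2&=\|d\|_S^2+z+2\eta^\top BYd-\epsilon_2\big(|b|^2-|\Delta b|^2\big).
\end{aligned} \tag{7}
$$

The term containing $Q_2$ and $Q_3$ is zero by the definition of $\eta$, and both differences of squares are nonnegative by Assumption 1. Moreover, $v_2^\top M_2v_2\ge0$ and $v_1^\top M_1v_1\le-\lambda_{\min}(-M_1)|\xi|^2\le-\alpha V$. Subtracting to cancel $z$ and using (6), we obtain

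$$
\begin{aligned}
-\alpha V&\ge v_1^\top M_1v_1-T_s\,v_2^\top M_2v_2\\
&\ge2\eta^\top Q_1\dot\xi-T_s\dot\xi^\top R\dot\xi-T_s\|d\|_S^2\\
&=\dot V+T_s\big(\|\dot\xi\|_S^2-\|d\|_S^2\big).
\end{aligned} \tag{8}
$$

*Step 2: Integrate.* Fix $t\in[t_k,t_{k+1}]$ and let $J=\int_{t_k}^t\|\dot\xi(s)\|_S^2\,\mathrm ds$. Since $T_sd(s)=\int_{t_k}^s\dot\xi$, the Cauchy–Schwarz inequality gives $\|d(s)\|_S^2\le(s-t_k)J/T_s^2$ for $t_k\le s<t$. As $t-t_k\le T_s$, it follows that

$$
\int_{t_k}^t\|d(s)\|_S^2\,\mathrm ds\le\frac J2. \tag{9}
$$

Multiply (8) by $e^{\alpha(s-t_k)}$, which lies in $[1,2]$, and integrate over $s\in[t_k,t]$. This gives

$$
e^{\alpha(t-t_k)}V(t)-V(t_k)\le T_s\Big(2\cdot\frac J2-J\Big)=0. \tag{10}
$$

Chaining (10) over consecutive sampling intervals proves (5). ∎

**Remark 1.** Each entry of $v_1$ and $v_2$ serves one purpose.

- The choice of $\eta$ removes $Q_2$ and $Q_3$.
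- Placing the same pair $(\xi,\eta)$ in both vectors removes $Z_1$, $Z_2$ and $Z_3$.
- The last two entries of each vector turn $\hat A,\hat B$ into $A,B$, up to a remainder of known sign.
- The entry $\dot\xi$ makes the first inequality produce the weight $2Q_1-R$, which is exactly the corner block of the second. The comparison with $Q_1R^{-1}Q_1$ is therefore unnecessary.

### B. Longer Sampling Intervals

The bound on the length of the intervals enters only in Step 2. Following [5], [7], we can sharpen that step with Wirtinger's inequality [12, Theorem 256]: if $y$ is absolutely continuous on $[0,\ell]$ with $y(0)=0$ and $\dot y\in L^2$, then

$$
\int_0^\ell y^2\le\frac{4\ell^2}{\pi^2}\int_0^\ell\dot y^2 .
$$

**Corollary 1.** *Let the variables and $K$ be as in Theorem 1, and let Assumption 1 hold. There is a rate $\alpha'>0$ such that (5) holds, with $\alpha'$ in place of $\alpha$, for all samplings satisfying Assumption 2 with $T_s$ replaced by $T=\pi T_s/2$.*

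*Proof.* Inequality (3) is strict and (4) does not involve $T_s$. Both therefore hold, with the same variables, for some $T_s'>T_s$. Step 1, applied with $T_s'$, gives (8) with any sufficiently small rate $\alpha'>0$. Wirtinger's inequality, applied to the components of $S^{1/2}d$, replaces the right-hand side of (9) by $\rho J$, where

$$
\rho=\Big(\frac{2T}{\pi T_s'}\Big)^2=\Big(\frac{T_s}{T_s'}\Big)^2<1 .
$$

Choose $\alpha'$ so small that also $\rho e^{\alpha'T}\le1$. The right-hand side of (10) becomes $T_s'(\rho e^{\alpha'T}-1)J\le0$, and we conclude as before. ∎

## V. Evaluation

Since our contribution is a proof, we evaluate it by comparing what the two arguments require.

| Task | Proof in [1], including [3] | Proof above |
|---|---|---|
| Handle the uncertainty | Two Schur complements and two uses of the bound from [2] | $\lvert\Delta v\rvert\le\lvert v\rvert$ |
| Handle the block $2Q_1-R$ | Comparison with $Q_1R^{-1}Q_1$ | Appears directly in (8) |
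| Handle $Q_2,Q_3$ | Descriptor form, inversion of a block matrix, congruence and Schur complement | Multiplied by zero in (7) |
| Handle $Z_1,Z_2,Z_3$ | Cross-term bound from [11] | Cancel on subtraction |
| Bound the effect of the hold | Double-integral functional | Cauchy–Schwarz on one interval |
| Conclude stability | Stability theorem for delay equations | Integration of (8) |

Our entire proof is comparable in length to the reduction in [1] alone, which still leaves the nominal criterion to be proved.

One could also replace the functional by the small-gain argument of [5] or by the functionals of [6]–[8]. This would change the last two rows of the table. The tasks in the first four rows would remain, because (3) and (4) must first be brought into the form that those methods require. The substitution (7) performs all four at once.

## VI. Discussion

The general ideas behind the proof have precedents. Comparing the energy of the sampling error with that of the state derivative is the small-gain viewpoint of [5], and studying a quadratic function across a whole sampling interval is central to [8]. Step 2 is an elementary version of these arguments, and the factor $\pi/2$ in Corollary 1 is Mirkin's. Testing a matrix inequality on vectors that annihilate its free variables is the easy direction of the elimination lemma, and our treatment of $\Delta$ is the easy direction of the S-procedure; see [13] for both. Multipliers of the form $\xi+\varepsilon\dot\xi$ are familiar from descriptor-based design [14].

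What we add is the explicit pair $v_1,v_2$, which leads from (3) and (4) to (8) in a single computation. We are not aware of an earlier proof of [1, Theorem 1] along these lines.

By Corollary 1, a control frequency certified by (3) and (4) can be lowered by the factor $2/\pi$, or about 36%, without changing the gain or losing robust stability of (1). This quantifies part of the conservatism noted in [1]. Like [1, Theorem 1], our results are sufficient conditions for the uncertain linear model. They do not account for the error made in linearizing a nonlinear plant.

## VII. Conclusion

We have proved the robust stability theorem of [1] directly from its two matrix inequalities, using one substitution in each and one integration. For linear systems with norm-bounded, possibly time-varying uncertainty and sampling intervals of length at most $T_s$, the inequalities imply exponential decay of $x^\top Q_1^{-1}x$ from each sampling instant onward. No delay functional is needed to show this.
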